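# A short proof of the selective test for independent sets of Gaussian variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the test of Saha, Witten and Bien for whether a data-selected group of Gaussian variables is independent of its complement. Their main theorem writes the selective p-value as a tail probability of a truncated distribution of canonical correlations, and shows that it controls the selective type I error. The difficult step is to show that the canonical correlations are independent of the four matrices on which the test conditions. We prove this without computing the distribution of any of those matrices. Together they form a sufficient statistic, and a linear transformation within each group moves that statistic to any other value while leaving the canonical correlations fixed. Independence then follows from Fubini's theorem. The result holds for every selection rule and every $n>p$, and the selective type I error equals the nominal level.

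## 1 Introduction

Many selective tests condition on the selection event together with some further statistics, chosen so that the remaining randomness has a known distribution (see, e.g., Fithian et al., 2014; Lee et al., 2016; Gao et al., 2024; Chen and Gao, 2026). Saha et al. (2022) take this approach to test whether a group of variables, found for instance by thresholding a correlation matrix, is independent of the other variables. Their Theorem 1 rests on the independence of the sample canonical correlations from two within-group covariance matrices and two matrices of singular vectors. To prove it, they condition on one group and apply the theorems of Cochran and Craig to obtain a joint Gaussian–Wishart density. They then make a nonlinear change of variables, and factor the resulting determinant using the Jacobian of the singular value decomposition (SVD).

We replace that calculation with one observation. By sufficiency, the conditional distribution of the canonical correlations does not depend on the null covariance matrix. But changing the value on which we condition amounts to changing that covariance matrix, so the conditional distribution does not depend on this value either. Making this precise takes only the Gaussian density and Fubini's theorem. Like Saha et al. (2022), we take the marginal density of the canonical correlations from the classical literature; for completeness, we also derive it at the end.

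The link between sufficiency, invariance and independence is well established (Basu, 1955; Hall et al., 1965; Berk, 1972; Dawid, 1985; Ramamoorthi, 1990), and our use of Fubini's theorem is the standard treatment of almost invariant functions (Lehmann and Romano, 2005, Section 6.5). Our contribution is to combine the four conditioning matrices into one statistic to which these ideas apply. We prove what we need of them directly.

In Section 2, we define the test and state the theorem. In Section 3, we give the two lemmas from which it follows. Section 4 compares the argument with other possible routes. Proofs are in the Supplementary Materials. References to Saha et al. (2022) are to the arXiv version.

## 2 Problem definition

### 2.1 Canonical correlations for a pre-specified group of variables

Let $\mathbf X\in\mathbb R^{n\times p}$ have independent $N_p(\mathbf 0,\boldsymbol\Sigma)$ rows, where $\boldsymbol\Sigma$ is positive definite and $n>p$. The sample covariance matrix
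$$\mathbf S(\mathbf X)=\tfrac1n\mathbf X^\top\left(\mathbf I_n-\tfrac1n\mathbf 1_n\mathbf 1_n^\top\right)\mathbf X$$
is almost surely positive definite. For a nonempty proper subset $\mathcal R$ of $\{1,\dots,p\}$, the null hypothesis is
$$H_0^{\mathcal R}:\ \boldsymbol\Sigma_{\mathcal R,\mathcal R^c}=\mathbf 0 .$$

We use the subscript 1 for the smaller of $\mathcal R$ and $\mathcal R^c$, which has $r$ elements, and the subscript 2 for the other, which has $q=p-r\geqslant r$ elements. For a positive definite matrix $\mathbf S$, take the compact SVD
$$\mathbf S_{11}^{-1/2}\mathbf S_{12}\mathbf S_{22}^{-1/2}=\hat{\mathbf A}\,\mathrm{diag}(\hat{\boldsymbol\lambda})\,\hat{\boldsymbol\Gamma}^\top=\sum_{i=1}^r\hat\lambda_i\,\hat{\mathbf a}_i\hat{\boldsymbol\gamma}_i^\top. \tag{1}$$
Here $\hat{\mathbf A}\in\mathbb R^{r\times r}$ and $\hat{\boldsymbol\Gamma}\in\mathbb R^{q\times r}$ have orthonormal columns, and $\hat\lambda_1\geqslant\dots\geqslant\hat\lambda_r$ are the canonical correlations. When $\mathbf S=\mathbf S(\mathbf x)$, we write $\hat{\boldsymbol\lambda}(\mathbf x)$, $\hat{\mathbf A}(\mathbf x)$, and so on. The likelihood ratio test rejects for small values of $T(\hat{\boldsymbol\lambda})$, where $T(\boldsymbol\lambda):=\prod_{i=1}^r(1-\lambda_i^2)$.

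We call $\mathbf S$ *regular* if $\hat{\boldsymbol\lambda}$ lies in
$$\mathcal D:=\{\boldsymbol\lambda\in\mathbb R^r:1>\lambda_1>\dots>\lambda_r>0\}.$$
In that case (1) is unique up to changing the sign of a pair $(\hat{\mathbf a}_i,\hat{\boldsymbol\gamma}_i)$. We take the first nonzero entry of each $\hat{\mathbf a}_i$ to be positive. Any other sign rule based only on the singular vectors gives the same test.

**Proposition 1** (Hsu, 1939; Anderson, 2003, Section 13.4). *Under $H_0^{\mathcal R}$, the vector $\hat{\boldsymbol\lambda}(\mathbf X)$ has density*
$$f(\boldsymbol\lambda)\ \propto\ \prod_{i=1}^r\lambda_i^{\,p-2r}(1-\lambda_i^2)^{(n-p-2)/2}\prod_{i<j}(\lambda_i^2-\lambda_j^2),\qquad\boldsymbol\lambda\in\mathcal D. \tag{2}$$

In particular, $\mathbf S(\mathbf X)$ is almost surely regular. The formula (2) only identifies the reference distribution in Theorem 1. The argument itself uses just the existence of a density on $\mathcal D$. A derivation is in Section S2.

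### 2.2 What is the p-value when the group is selected from the data?

Let $\mathcal P(\cdot)$ be any Borel rule that assigns a collection of subsets of $\{1,\dots,p\}$ to each positive definite matrix. We assume that the selection event
$$\mathcal E:=\{\mathcal R\in\mathcal P(\mathbf S(\mathbf X))\}$$
has positive probability. Write $V:=(\mathbf S_{11},\mathbf S_{22},\hat{\mathbf A},\hat{\boldsymbol\Gamma})$. For a realization $\mathbf x$ of $\mathbf X$, the p-value of Saha et al. (2022) is
$$p(\mathbf x;\mathcal R):=\mathbb P_{H_0^{\mathcal R}}\Big(T(\hat{\boldsymbol\lambda}(\mathbf X))\leqslant T(\hat{\boldsymbol\lambda}(\mathbf x))\ \Big|\ \mathcal E,\ V(\mathbf X)=V(\mathbf x)\Big). \tag{3}$$

Let $\mathbf S'(\mathbf x,\boldsymbol\lambda)$ be the symmetric matrix that has the same diagonal blocks as $\mathbf S(\mathbf x)$, and whose off-diagonal block is
$$\mathbf S'_{12}(\mathbf x,\boldsymbol\lambda):=\mathbf S_{11}(\mathbf x)^{1/2}\,\hat{\mathbf A}(\mathbf x)\,\mathrm{diag}(\boldsymbol\lambda)\,\hat{\boldsymbol\Gamma}(\mathbf x)^\top\,\mathbf S_{22}(\mathbf x)^{1/2}. \tag{4}$$
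The values of $\boldsymbol\lambda$ at which $\mathcal R$ would be selected form the set
$$\mathcal G(\mathbf x;\mathcal R):=\{\boldsymbol\lambda\in\mathcal D:\ \mathcal R\in\mathcal P(\mathbf S'(\mathbf x,\boldsymbol\lambda))\}.$$
Saha et al. (2022) also allow $\boldsymbol\lambda$ on the boundary of $\mathcal D$, which has probability zero under $f$.

**Theorem 1** (Saha et al., 2022, Theorem 1). *Let $\boldsymbol\lambda$ have the density $f$ in (2). For any realization $\mathbf x$,*
$$p(\mathbf x;\mathcal R)=\mathbb P\left(\prod_{i=1}^r(1-\lambda_i^2)\leqslant\prod_{i=1}^r\big(1-\hat\lambda_i(\mathbf x)^2\big)\ \middle|\ \boldsymbol\lambda\in\mathcal G(\mathbf x;\mathcal R)\right). \tag{5}$$
*Moreover, for all $0\leqslant\alpha\leqslant1$,*
$$\mathbb P_{H_0^{\mathcal R}}\big(p(\mathbf X;\mathcal R)\leqslant\alpha\ \big|\ \mathcal R\in\mathcal P(\mathbf S(\mathbf X))\big)=\alpha. \tag{6}$$

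The original statement has "$\leqslant\alpha$" in (6). Since (3) conditions on a continuous statistic, it refers to a regular conditional distribution. We construct one explicitly, and for it (5) holds at every $\mathbf x$ where the right-hand side is defined. Given $\mathcal E$, the remaining realizations have probability zero. The proof is in Section S1.

## 3 Characterization of the conditioning statistic

### 3.1 The perturbed covariance matrix as a single statistic

In place of $V$, we work with the entire affine function
$$Z(\mathbf x):\ \boldsymbol\lambda\mapsto\mathbf S'(\mathbf x,\boldsymbol\lambda),\qquad\boldsymbol\lambda\in\mathbb R^r,$$
which is an element of a finite-dimensional vector space. It depends on $\mathbf x$ only through $\mathbf S=\mathbf S(\mathbf x)$, so we also write $Z(\mathbf S)$. Its value at $\hat{\boldsymbol\lambda}$ is $\mathbf S$, and it does not depend on the signs chosen in (1).

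Conditioning on $Z$ is the same as conditioning on $V$. Indeed, $V$ determines $Z$ by (4). Conversely, the value of $Z$ at $\mathbf 0$ gives $\mathbf S_{11}$ and $\mathbf S_{22}$. The coefficient of $\lambda_i$ then gives $\hat{\mathbf a}_i\hat{\boldsymbol\gamma}_i^\top$, from which the sign rule recovers $\hat{\mathbf a}_i$ and $\hat{\boldsymbol\gamma}_i$.

Let $\mathcal M$ be the group of invertible block diagonal matrices $\mathbf M=\mathrm{diag}(\mathbf M_1,\mathbf M_2)$, with blocks of sizes $r$ and $q$. For a matrix-valued function $z$, we write $\mathbf Mz\mathbf M^\top$ for the function $\boldsymbol\lambda\mapsto\mathbf Mz(\boldsymbol\lambda)\mathbf M^\top$. Define
$$C(\boldsymbol\lambda):=\begin{pmatrix}\mathbf I_r&[\,\mathrm{diag}(\boldsymbol\lambda)\ \ \mathbf 0\,]\\ [\,\mathrm{diag}(\boldsymbol\lambda)\ \ \mathbf 0\,]^\top&\mathbf I_q\end{pmatrix}.$$
Our first lemma expresses the canonical form of Hotelling (1936) in terms of $Z$.

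**Lemma 1.** *Let $\mathbf S$ be regular.*

*(i) There exists $\mathbf B\in\mathcal M$ such that $Z(\mathbf S)=\mathbf BC\mathbf B^\top$.*

*(ii) For all $\mathbf M\in\mathcal M$, we have $\hat{\boldsymbol\lambda}(\mathbf M\mathbf S\mathbf M^\top)=\hat{\boldsymbol\lambda}(\mathbf S)$ and $Z(\mathbf M\mathbf S\mathbf M^\top)=\mathbf MZ(\mathbf S)\mathbf M^\top$.*

The proof is in Section S1.1.

### 3.2 Independence under the null hypothesis

By Lemma 1, the group $\mathcal M$ carries any value of $Z$ to any other without changing $\hat{\boldsymbol\lambda}$. It also preserves the null hypothesis. Under that hypothesis, the likelihood of the centered data depends only on $\mathbf S_{11}$ and $\mathbf S_{22}$, and hence only on $Z$. These facts give the second lemma.

**Lemma 2.** *Under $H_0^{\mathcal R}$, the statistics $\hat{\boldsymbol\lambda}(\mathbf X)$ and $Z(\mathbf X)$ are independent.*

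This is equivalent to Lemma 1 of Saha et al. (2022). The new proof is in Section S1.2.

## 4 Discussion

Lemma 2 can also be assembled from classical distribution theory, in two stages. One first separates the matrix in (1) from $(\mathbf S_{11},\mathbf S_{22})$, using either the Wishart density or the polar decomposition of a Gaussian matrix (James, 1954; see Chen and Gao, 2026, for its use in selective inference). One then separates the singular values from the singular vectors, using either a Jacobian or Haar measure on the orthogonal group.

Basu's theorem does not remove the second stage. It separates $\hat{\boldsymbol\lambda}$ from $(\mathbf S_{11},\mathbf S_{22})$, but the statistic $V$ is not complete.

Our proof of Lemma 2 treats all four matrices at once and needs none of these tools. The saving comes from using all invertible transformations within each group, including those that change $\boldsymbol\Sigma$. This group is large enough to move the covariance matrices and the singular vectors together, and sufficiency makes the change in $\boldsymbol\Sigma$ harmless.

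# Supplementary Materials

Throughout, $\boldsymbol\Sigma$ satisfies $H_0^{\mathcal R}$. Except in Section S1.1, we abbreviate $\hat{\boldsymbol\lambda}(\mathbf X)$ and $Z(\mathbf X)$ to $\hat{\boldsymbol\lambda}$ and $Z$.

## S1 Proof of Theorem 1

Given Lemma 2, this is the usual truncation argument, as in Saha et al. (2022) and Gao et al. (2024).

Let $\mu$ be the distribution with density $f$. For a value $z$ of $Z$, define
$$\mathcal G_z:=\{\boldsymbol\lambda\in\mathcal D:\mathcal R\in\mathcal P(z(\boldsymbol\lambda))\},\qquad\mu_z:=\mu(\,\cdot\mid\mathcal G_z),$$
with $\mu_z:=\mu$ if $\mu(\mathcal G_z)=0$. The value of $Z$ at $\hat{\boldsymbol\lambda}$ is $\mathbf S(\mathbf X)$, so $\mathcal E=\{\hat{\boldsymbol\lambda}\in\mathcal G_Z\}$ up to a null set.

By Proposition 1 and Lemma 2, $\hat{\boldsymbol\lambda}$ has distribution $\mu$ and is independent of $Z$. Hence $\mathbb P(\mathcal E\mid Z)=\mu(\mathcal G_Z)$, and in particular $\mu(\mathcal G_Z)>0$ almost surely on $\mathcal E$. For any Borel function $\psi\geqslant0$, it follows that
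$$\mathbb E\big[\mathbb 1_{\mathcal E}\,\psi(\hat{\boldsymbol\lambda},Z)\big]=\mathbb E\left[\int_{\mathcal G_Z}\psi(\boldsymbol\lambda,Z)\,\mu(d\boldsymbol\lambda)\right]=\mathbb E\left[\mathbb 1_{\mathcal E}\int\psi(\boldsymbol\lambda,Z)\,\mu_Z(d\boldsymbol\lambda)\right]. \tag{S1}$$
Thus $\mu_z$ is a regular conditional distribution of $\hat{\boldsymbol\lambda}$ given $\mathcal E$ and $Z=z$. Since $Z$ and $V$ determine each other, and $\mathcal G_{Z(\mathbf x)}=\mathcal G(\mathbf x;\mathcal R)$, this proves (5).

Let $F_z$ be the distribution function of $T(\boldsymbol\lambda)$ under $\mu_z$, so that $p(\mathbf X;\mathcal R)=F_Z(T(\hat{\boldsymbol\lambda}))$. It is continuous, because $\mu_z$ has a density and the level sets of the nonconstant polynomial $T$ have Lebesgue measure zero. Therefore $F_z(T(\boldsymbol\lambda))$ is uniform on $[0,1]$ under $\mu_z$. Taking $\psi(\boldsymbol\lambda,z)=\mathbb 1\{F_z(T(\boldsymbol\lambda))\leqslant\alpha\}$ in (S1) gives
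$$\mathbb P\big(p(\mathbf X;\mathcal R)\leqslant\alpha,\ \mathcal E\big)=\alpha\,\mathbb P(\mathcal E),$$
which is (6). $\square$

### S1.1 Proof of Lemma 1

(i) Extend $\hat{\boldsymbol\Gamma}$ to a $q\times q$ orthogonal matrix $\tilde{\boldsymbol\Gamma}$, and let $\mathbf B:=\mathrm{diag}(\mathbf S_{11}^{1/2}\hat{\mathbf A},\ \mathbf S_{22}^{1/2}\tilde{\boldsymbol\Gamma})$. Then $\mathbf BC(\boldsymbol\lambda)\mathbf B^\top$ has diagonal blocks $\mathbf S_{11}$ and $\mathbf S_{22}$, and off-diagonal block (4).

(ii) Let $\hat{\boldsymbol\lambda}=\hat{\boldsymbol\lambda}(\mathbf S)$ and $\mathbf N:=\mathbf M\mathbf B$. By (i), the matrix $\tilde{\mathbf S}:=\mathbf M\mathbf S\mathbf M^\top$ equals $\mathbf NC(\hat{\boldsymbol\lambda})\mathbf N^\top$. Thus $\tilde{\mathbf S}_{jj}=\mathbf N_j\mathbf N_j^\top$, so that $\mathbf O_j:=\tilde{\mathbf S}_{jj}^{-1/2}\mathbf N_j$ is orthogonal for $j=1,2$. Consequently,
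$$\tilde{\mathbf S}_{11}^{-1/2}\tilde{\mathbf S}_{12}\tilde{\mathbf S}_{22}^{-1/2}=\mathbf O_1[\,\mathrm{diag}(\hat{\boldsymbol\lambda})\ \ \mathbf 0\,]\mathbf O_2^\top$$
is an SVD, and $\hat{\boldsymbol\lambda}(\tilde{\mathbf S})=\hat{\boldsymbol\lambda}$. Using this SVD in (4) gives $Z(\tilde{\mathbf S})=\mathbf NC\mathbf N^\top=\mathbf MZ(\mathbf S)\mathbf M^\top$. $\square$

### S1.2 Proof of Lemma 2

Fix a Borel set $\mathcal U\subseteq\mathcal D$, and choose a Borel function $h$ with values in $[0,1]$ such that $h(Z)=\mathbb P(\hat{\boldsymbol\lambda}\in\mathcal U\mid Z)$. It suffices to show that $h(Z)$ is almost surely constant.

**1) Sufficiency.** Let the columns of $\mathbf K\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1_n^\perp$, and let $\mathbf Y:=\mathbf K^\top\mathbf X$. The rows of $\mathbf Y$ are independent $N_p(\mathbf 0,\boldsymbol\Sigma)$ vectors, and $\mathbf S:=\mathbf S(\mathbf X)=\mathbf Y^\top\mathbf Y/n$. As $\boldsymbol\Sigma$ is block diagonal, the density of $\mathbf Y$ is proportional to
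$$\exp\left\{-\tfrac n2\,\mathrm{tr}(\boldsymbol\Sigma_{11}^{-1}\mathbf S_{11})-\tfrac n2\,\mathrm{tr}(\boldsymbol\Sigma_{22}^{-1}\mathbf S_{22})\right\},$$
which is a positive function of $Z$.

For $\mathbf M\in\mathcal M$, the rows of $\mathbf Y\mathbf M^\top$ have covariance $\mathbf M\boldsymbol\Sigma\mathbf M^\top$, which is again block diagonal. So the likelihood ratio of the distribution of $\mathbf Y\mathbf M^\top$ to that of $\mathbf Y$ is a function $\rho_{\mathbf M}(Z)$. By Lemma 1(ii), replacing $\mathbf Y$ by $\mathbf Y\mathbf M^\top$ turns $(\hat{\boldsymbol\lambda},Z)$ into $(\hat{\boldsymbol\lambda},\mathbf MZ\mathbf M^\top)$. Hence, for every bounded Borel function $k$,
$$\mathbb E\Big[\big(\mathbb 1_{\mathcal U}(\hat{\boldsymbol\lambda})-h(\mathbf MZ\mathbf M^\top)\big)\,k(\mathbf MZ\mathbf M^\top)\Big]=\mathbb E\Big[\big(\mathbb 1_{\mathcal U}(\hat{\boldsymbol\lambda})-h(Z)\big)\,k(Z)\,\rho_{\mathbf M}(Z)\Big]=0,$$
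where the last equality holds by the definition of $h$. This says that $h(\mathbf MZ\mathbf M^\top)=\mathbb P(\hat{\boldsymbol\lambda}\in\mathcal U\mid\mathbf MZ\mathbf M^\top)$. Since $\mathbf MZ\mathbf M^\top$ and $Z$ generate the same $\sigma$-field, for each $\mathbf M\in\mathcal M$ we have
$$h(\mathbf MZ\mathbf M^\top)=h(Z)\quad\text{almost surely.} \tag{S2}$$

**2) Fubini's theorem.** Regard $\mathcal M$ as an open subset of $\mathbb R^{r^2+q^2}$, with Lebesgue measure. By (S2) and Fubini's theorem, almost every value $z$ of $Z$ satisfies
$$h(\mathbf Mz\mathbf M^\top)=h(z)\quad\text{for almost every }\mathbf M\in\mathcal M.$$
Fix such a $z$, and write $z=\mathbf BC\mathbf B^\top$ by Lemma 1(i). The invertible linear map $\mathbf M\mapsto\mathbf N=\mathbf M\mathbf B$ sends $\mathcal M$ onto itself and preserves null sets. Therefore
$$h(\mathbf NC\mathbf N^\top)=h(z)\quad\text{for almost every }\mathbf N\in\mathcal M.$$
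The left-hand side does not involve $z$. For any two such values $z$ and $z'$, some $\mathbf N$ satisfies both equations, so $h(z)=h(z')$. Thus $h(Z)$ is almost surely constant. $\square$

## S2 Proof of Proposition 1

This calculation is classical (compare James, 1954), and readers who accept (2) may skip it.

Let $\nu:=(n-p-2)/2$. The matrix $\mathbf S(\mathbf X)$ has a Wishart density, proportional to $|\mathbf s|^\nu\exp\{-\frac n2\mathrm{tr}(\boldsymbol\Sigma^{-1}\mathbf s)\}$ on the positive definite matrices (Anderson, 2003, Section 7.2). Under $H_0^{\mathcal R}$, the exponential does not involve $\mathbf s_{12}$.

For fixed positive definite $\mathbf s_{11}$ and $\mathbf s_{22}$, the matrix $\mathbf w:=\mathbf s_{11}^{-1/2}\mathbf s_{12}\mathbf s_{22}^{-1/2}$ is an invertible linear function of $\mathbf s_{12}$. By the Schur complement formula, $|\mathbf s|=|\mathbf s_{11}||\mathbf s_{22}||\mathbf I_r-\mathbf w\mathbf w^\top|$, and $\mathbf s$ is positive definite exactly when $\|\mathbf w\|_2<1$. Hence the matrix in (1) has density proportional to
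$$|\mathbf I_r-\mathbf w\mathbf w^\top|^\nu=T(\boldsymbol\lambda)^\nu\quad\text{on }\{\|\mathbf w\|_2<1\}, \tag{S3}$$
where $\boldsymbol\lambda$ lists the singular values of $\mathbf w$.

The matrices with a zero or repeated singular value form a null set, since the determinant and the discriminant of $\mathbf w\mathbf w^\top$ are nonzero polynomials in $\mathbf w$. Every other $\mathbf w$ in (S3) has exactly $2^r$ representations $\sum_{i=1}^r\lambda_i\mathbf a_i\boldsymbol\gamma_i^\top$ with $\boldsymbol\lambda\in\mathcal D$ and orthonormal systems $(\mathbf a_i)$ and $(\boldsymbol\gamma_i)$.

Let $\mathbf t$ be local coordinates on the manifold of these pairs of systems. At a given $\mathbf t$, extend $(\boldsymbol\gamma_i)$ to an orthonormal basis of $\mathbb R^q$. The linear forms $u_{ij}:=\mathbf a_i^\top d\mathbf a_j$ and $v_{ij}:=\boldsymbol\gamma_i^\top d\boldsymbol\gamma_j$, defined for $j\leqslant r$, do not involve $\boldsymbol\lambda$. By orthonormality, they are antisymmetric for $i,j\leqslant r$.

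In the orthonormal basis $\{\mathbf a_i\boldsymbol\gamma_j^\top\}$ of $\mathbb R^{r\times q}$, the rows of the Jacobian matrix of $(\boldsymbol\lambda,\mathbf t)\mapsto\mathbf w$ are the forms $\omega_{ij}:=\mathbf a_i^\top(d\mathbf w)\boldsymbol\gamma_j$. The product rule gives
$$\begin{aligned}\omega_{ii}&=d\lambda_i, && i\leqslant r,\\ \omega_{ij}\pm\omega_{ji}&=(\lambda_j\mp\lambda_i)(u_{ij}\pm v_{ij}), && i<j\leqslant r,\\ \omega_{ij}&=\lambda_i v_{ji}, && i\leqslant r<j\leqslant q.\end{aligned}$$
Taking the scalar factors out of these rows shows that the absolute Jacobian determinant is
$$\prod_{i=1}^r\lambda_i^{\,q-r}\prod_{i<j}(\lambda_i^2-\lambda_j^2)$$
times a function of $\mathbf t$ alone. Multiplying by (S3) and integrating out $\mathbf t$ gives (2), since $q-r=p-2r$. $\square$
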